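# Agnostic Refinement of Predictive State Recurrent Neural Networks under Small Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive State Recurrent Neural Networks (PSRNNs) are initialized by a method of moments on random features and then refined locally. The initialization is consistent when the model generates the data, which a finite feature map usually rules out. We study two-phase training on a stationary process that need not come from the model. Let $\Delta$ be the excess log-loss of the best rank-$S$ predictive state model over the given features. Assume that the past–future moment matrix has $S$ singular values bounded away from zero, and that $\Delta$ and $1/N$ lie below an inverse polynomial in the problem parameters. Given independent trajectories with $N$ observations in total, two-stage regression followed by one convex program achieves excess log-loss $(1+O(\gamma))\Delta+\tilde O(D^2/(\gamma N))$. Here $D$ is the number of model parameters and $\gamma$ is a chosen tolerance. The predictor is wider than the original network, and the method takes polynomial time given integrals over a single observation. In contrast, a learner that uses only windows of fixed length can be forced to lose order $\sqrt\Delta$, even with infinite data and exact kernels.

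## 1 Introduction

PSRNNs (Downey et al., 2017a) model a time series by a bilinear recurrence whose state describes the distribution of future observations. Their weights can be initialized by two-stage regression (2SR) and improved by backpropagation through time (BPTT). Choromanski, Downey & Boots (2018) made these networks smaller by using orthogonal random features, and observed that the improvement survives refinement.

Their theory bounds the risk of a single kernel ridge regression. It leaves open how good the final filter is. They also point out the obstacle: consistency of 2SR needs a realizable process and exact kernels. With finitely many features, the appropriate goal is to compete with the best model that those features can express. That is an agnostic learning problem with a non-convex likelihood.

We solve this problem when the misspecification $\Delta$ is inverse-polynomially small and the moment matrix of the data is well conditioned.

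- **Refinement recovers the best model's loss (Theorem 1).** From independent stationary trajectories, a polynomial-time learner attains $\Delta$ up to a factor close to one, plus a statistical term of order $1/N$ up to logarithms. Neither term contains a condition number. The competing model needs no mixing or lower bound on its probabilities. On a finite alphabet it can be any hidden Markov model (HMM) with $S$ states.
- **Moments alone do not (Theorem 2).** Fixed-length windows can leave an error of order $\sqrt\Delta$, whatever features are used.
- **Few random features suffice (Proposition 3).** The number of state features needed does not grow with the accuracy. On a cube of fixed dimension, polylogarithmically many observation features suffice to compete with HMMs whose emission densities lie in a ball of the Gaussian kernel space.

The initialization has parameter error of order $\sqrt\Delta$. A second-order expansion of the network therefore has remainder of order $\Delta^{3/2}$, and it is linear in its Taylor coefficients. Two difficulties remain. Log-loss is sensitive to tiny errors on rare sequences, so we bound the remainder pointwise by a computable density. The expansion also holds only on a finite window, so we prove that the competing filter forgets its past even on data that it did not generate.

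## 2 Related Work

Hsu et al. (2012) proved polynomial guarantees for spectral learning of realizable HMMs, and Hefny et al. (2015) recast such methods as 2SR. Kulesza et al. (2014) showed that spectral learning can fail badly when the chosen rank is too small. Local refinement was studied by Jiang et al. (2016) and Downey et al. (2017b). Sun et al. (2016) gave agnostic guarantees relative to the best regressor on the states that their learner generates.

Lehéricy (2021) proved oracle inequalities for maximum likelihood in misspecified HMMs. That estimator requires global non-convex optimization. For realizable HMMs with $S$ states and $m$ letters, Han et al. (2024) attain the optimal risk, of order $(S^2+Sm)\log N/N$, in time $N^{O(S^2+Sm)}$. They need no rank condition, and their fully polynomial-time estimator has risk of order $1/\log N$. We know of no earlier polynomial-time learner with the agnostic guarantee of Theorem 1.

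Several ideas come from elsewhere. Expanding around a preliminary estimate goes back to Le Cam's one-step estimator. Daniely (2015) combined a crude solution with polynomial regression to learn halfspaces agnostically. Golowich et al. (2022) proved exponential forgetting for observable HMMs, and the idea of contracting a square-root potential is taken from their work. Our Lemma 4 uses a different potential and needs no hidden states.

## 3 Predictive State Recurrent Neural Networks

Observations lie in a probability space $(\mathcal O,\nu)$, and densities are taken with respect to powers of $\nu$. We write $|\cdot|$ for the Euclidean norm.

The observation features $\omega:\mathcal O\to\mathbb R^m$ are orthonormal in $L^2(\nu)$ and satisfy $|\omega|\le M$, so $m\le M^2$. This is only a normalization. By a theorem of Lewis (1978), every $m$-dimensional subspace of $L^1$ has such a basis with $M=\sqrt m$ after a change of reference measure. On an alphabet of $m$ letters, take $\nu$ uniform and $\omega$ a scaled one-hot vector.

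For parameters $\theta=(q,e,W_1,\dots,W_m)$ with $q,e\in\mathbb R^S$ and $W_j\in\mathbb R^{S\times S}$, put
$$B_o=\sum_j\omega_j(o)W_j,\qquad B_x=B_{x_t}\cdots B_{x_1},\qquad F_\theta(x)=e^\top B_xq .$$
There are $D=mS^2+2S$ parameters.

**Definition 1.** A *rank-$S$ model* is a function $Q=F_\theta$ that is nonnegative on all words and satisfies $e^\top q=1$ and $\int e^\top B_o\,d\nu=e^\top$.

Its filter is the PSRNN update $q\mapsto B_oq/|B_oq|$, with predicted density $e^\top B_oq/e^\top q$. Every $S$-state HMM with emission densities in the span of $\omega$ is such a model.

The data come from a stationary process $P$ with finite-dimensional densities $p$. Let $P^T$ be the law of $T$ consecutive observations, and define
$$\Delta(Q)=\liminf_{T\to\infty}\frac1T\mathrm{KL}(P^T\|Q^T),\qquad \Delta=\inf_{Q\text{ of rank }S}\Delta(Q).$$
The *excess log-loss* of a predictor $G$ at time $t$ is
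$$\mathcal E_t(G)=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid o_{1:t-1})\,\|\,G(\cdot\mid o_{1:t-1})\big).$$
By Pinsker's inequality, $2\mathcal E_t$ also bounds the excess mean squared error for any function of $o_t$ with norm at most one.

### 3.1 Two-stage regression

The state features $\phi,\eta:\mathcal O^k\to\mathbb R^d$ have norm at most one. On a window $o_{1:2k+1}$, write $\eta=\eta(o_{1:k})$, $\phi=\phi(o_{k+1:2k})$ and $\phi^+=\phi(o_{k+2:2k+1})$. Set
$$H=\mathbb E[\phi\eta^\top],\qquad H_j=\mathbb E[\omega_j(o_{k+1})\phi^+\eta^\top].$$
Let $\hat H,\hat H_j,\bar\phi,\bar\eta$ be the corresponding sample means. Let $U,V$ contain the top $S$ left and right singular vectors of $\hat H$, and put $\hat\Sigma=U^\top\hat HV$. We use the spectral form of 2SR, with rank truncation in place of a ridge:
$$\hat q=U^\top\bar\phi,\qquad \hat e^\top=\bar\eta^\top V\hat\Sigma^{-1},\qquad \hat W_j=U^\top\hat H_jV\hat\Sigma^{-1}.\tag{1}$$
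Call these parameters $\hat\theta$.

## 4 Convex Refinement

The learner is given $S$, a lower bound $\sigma\in(0,1]$ on the $S$-th singular value $\sigma_S(H)$, a tolerance $\gamma\in(0,1/2]$ and a budget of $N$ observations. It is not given $\Delta$. Set
$$\Lambda=\frac2\sigma,\qquad L_0=k\Big\lceil\frac{64\Lambda^2}{\gamma}\log(\Lambda N)\Big\rceil,\qquad L=\Big\lceil\frac1\gamma\Big\rceil L_0,$$
$$\delta=\frac1{8L},\qquad \rho=\frac{\delta}{2\Lambda M},\qquad \beta=\frac1{2N}.$$
It draws two samples, each of $n=\lfloor N/(2L)\rfloor$ independent trajectories from $P^L$. The first sample gives $\hat\theta$, using one window per trajectory.

**Reference filter.** Put $\tilde B_o=\hat B_o+2\delta\hat q\hat e^\top$. Define a density $r$ on $\mathcal O^L$ by the conditionals
$$r(o\mid x)\propto\hat e^\top\tilde B_o\tilde B_x\hat q .$$

**Expansion.** For $x\in\mathcal O^L$, collect the following features, with derivatives taken at $\hat\theta$:
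$$\psi(x)=\Big(1,\ \frac{F_{\hat\theta}(x)}{r(x)},\ \frac{\rho\,\nabla F_{\hat\theta}(x)}{r(x)},\ \frac{\rho^2\,\nabla^2F_{\hat\theta}(x)}{2r(x)}\Big).$$
There are at most $2D^2$ of them. For a weight vector $w$ and $0\le t\le L$, let
$$u_t=\mathbb E_r[w\cdot\psi(x)\mid x_{1:t}],\qquad a_t=\mathbb E_r[(\beta-u_{t+1})_+\mid x_{1:t}]\quad(t<L).$$
To compute $u_t$, replace the last $L-t$ matrices of $F_\theta$ by $\int B_o\,d\nu$, differentiate the recurrence, and divide by $r(x_{1:t})$. Computing $a_t$ takes one integral over $\mathcal O$.

**Fit.** Over the set $\mathcal W=\{w:\|w\|_1\le2,\ u_0=1\}$, minimize to accuracy $1/N$ the mean over the second sample of
$$J_w(x)=-\log\max(u_L,\beta)+\frac{(\beta-u_L)_+}{\beta}+\frac1\beta\sum_{t<L}a_t.\tag{2}$$
The first two terms are $-\log u_L$, continued along its tangent below $\beta$. Hence $J_w$ is convex in $w$. Call the solution $\hat w$.

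**Prediction.** Let $G_w$ be the density on $\mathcal O^L$ with conditionals
$$G_w(x_t\mid x_{<t})\propto r(x_t\mid x_{<t})\max(u_t,\beta),$$
and let $\bar G_w=(1-1/N)G_w+r/N$. The final predictor $\hat G$ averages, over $t=L_0+1,\dots,L$, the $t$-th conditional of $\bar G_{\hat w}$ applied to the most recent $t-1$ observations.

## 5 The Theory of Agnostic Refinement

**Theorem 1 (agnostic guarantee).** There is an absolute constant $C$ with the following property. Let $P$ be stationary with $\sigma_S(H)\ge\sigma$, let $\gamma,\zeta\in(0,1/2]$, and put
$$\kappa=\max\{S,\ M,\ k,\ 1/\sigma,\ 1/\gamma,\ \log(N/\zeta)\}.$$
Suppose that
$$\Delta+1/N\le\kappa^{-C}.\tag{3}$$
Then, with probability at least $1-\zeta$, the predictor of Section 4 satisfies
$$\sup_{t\ge L}\mathcal E_t(\hat G)\le(1+10\gamma)\,\Delta+\frac{C\,D^2\log^3(N/\zeta)}{\gamma N}.\tag{4}$$
Apart from one singular value decomposition, training and each prediction use $\mathrm{poly}(N,d)$ arithmetic operations, feature evaluations and integrals over $\mathcal O$.

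On a finite alphabet the integrals are finite sums. The process need not be ergodic or have finite rank. If its absolute regularity coefficient at lag $L$ is at most $\zeta/N$, one trajectory of length $2N$ suffices, at the cost of a further $\zeta$ in probability. Indeed, its alternate blocks are then within total variation $\zeta$ of independent ones (Yu, 1994).

### 5.1 Superiority over methods of moments

**Theorem 2 (short windows).** There is an absolute constant $C$ such that the following holds for every $\ell\ge2$ and all sufficiently small $\Delta_0$, depending on $\ell$. There are two stationary processes on four letters and a time $T\ge\Delta_0^{-1/2}$ with these properties:

1. The processes give the same law to $\ell$ consecutive observations.
2. With one-hot features, $k=1$ and $S=2$, both have $\sigma_2(H)\ge1/32$ and $\Delta\le\Delta_0$.
3. Every predictor $G$ satisfies, under at least one of them,
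$$\frac1T\sum_{t=T+1}^{2T}\mathcal E_t(G)\ge C^{-\ell}\sqrt{\Delta_0}.$$

The lower bound thus applies to every learner that depends only on the law of windows of length $\ell$. This includes 2SR with any features and a read-out computed from the same windows. On both processes, Theorem 1 gives loss $O(\Delta_0)$ from $\tilde O(1/\Delta_0)$ observations.

### 5.2 Random features

**Proposition 3.**

**(a)** Suppose that exact kernel features of unit norm give $\sigma_S(H)\ge\sigma_0$. Replace $\phi$ and $\eta$ by random features of unit norm. Suppose that each kernel estimate has mean squared error at most $v$ on a pair of independent windows. Then $\sigma_S(H)\ge\sigma_0/2$ with probability at least $1-15v/\sigma_0^4$.

**(b)** Let $\mathcal O=[0,1]^{d_0}$ and fix a Gaussian kernel. Let $\Delta_*$ be the infimum of $\Delta(Q)$ over $S$-state HMMs whose Lebesgue emission densities have kernel norm at most $A$. Take $C_*\log^{2d_0+1}(N/\zeta)$ Fourier features, sampled independently or in independent orthogonal blocks with Gaussian marginals. Then their span gives $\Delta\le\Delta_*+1/N$ with probability at least $1-\zeta$. The constant $C_*$ depends only on $d_0$, $A$ and the bandwidth.

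A variance reduction from orthogonality (Yu et al., 2016) lowers the number of state features that part (a) requires. Once these features preserve the singular value, their kernel error does not enter (4).

## 6 Discussion

Some polynomial relation between $\Delta$ and $\sigma$ is needed for efficient learning, under standard hardness assumptions. Pair an arbitrary stationary $S$-state HMM with an independent chain on $S$ letters. Let the chain repeat its letter with probability $\alpha$ and otherwise draw a uniform one. One-hot features of the chain give $\sigma=\alpha/S$. Modelling the chain as independent gives $\Delta\le S\alpha^2=S^3\sigma^2$. A polynomial-time guarantee like (4) at this level of misspecification would therefore predict every such HMM to inverse-polynomial accuracy. HMMs can encode noisy parities (Mossel & Roch, 2005), so this is believed to be impossible.

The result has limitations. The exponent in (3) is large and has not been optimized. The statistical term contains $D^2$, whereas parameter counting suggests $D$. Our second phase uses derivatives of the recurrence, but it is not ordinary BPTT, and its output is not a rank-$S$ model. We report no experiments.

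## 7 Conclusions

For stationary data with a well-conditioned moment matrix and small misspecification, the moment initialization reduces agnostic filter learning to convex optimization. The refined predictor nearly matches the best model over the chosen features, which fixed-length moments cannot guarantee. Whether ordinary BPTT at the original width achieves the same bound remains open.

# Appendix

## 8 Proof of Theorem 1

The constants $C_1,C_2,\dots$ are absolute. The exponent in (3) is chosen after them.

Put $\Delta_+=\Delta+1/N$, and fix a model $Q$ with $\Delta(Q)<\Delta_+$. For a state vector $v$, define
$$Q_v(x)=e^\top B_xv,\qquad \|v\|_{(j)}=\int|Q_v|\,d\nu^j,\qquad K=\{v:Q_v\ge0\text{ on all words}\}.$$
The closed convex cone $K$ is preserved by every $B_o$, and $\|v\|_{(j)}=e^\top v$ on $K$.

We pass to the quotient by the invariant subspace $\{v:Q_v\equiv0\}$, which leaves dimension at most $S$. If $v\in K$ and $e^\top v=0$, then $Q_v$ vanishes almost everywhere. By orthonormality of $\omega$ it vanishes identically, so $v=0$. Thus $K\cap\{e^\top v=1\}$ is compact.

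The conditional densities of $Q$ lie in the span of $\omega$, so they are at most $M^2$. Since $\Delta(Q)<\infty$, the entropies $h_t=-\mathbb E\log p(o_t\mid o_{<t})$ decrease to a finite limit $h_\infty$. Choose a large $T$ with
$$\mathrm{KL}(P^{T+k+L}\|Q^{T+k+L})\le T\Delta_+,\qquad \frac1T\sum_{i=k}^{k+T-1}h_i\le h_\infty+\frac1N.\tag{5}$$

Draw $i$ uniformly from $\{k,\dots,k+T-1\}$. Let $\mathcal H=(i,o_{1:i})$ be the past and $x=o_{i+1:i+L}$ the next block. From now on, $q\in K$ denotes the filter state of $Q$ after $\mathcal H$, normalized by $e^\top q=1$. Put $\pi=\mathbb Eq$. Convexity of KL, the chain rule and (5) give, for $j\le L$,
$$\mathrm{KL}(P^j\|Q_\pi^j)\le\mathbb E\,\mathrm{KL}\big(P^j(\cdot\mid\mathcal H)\,\|\,Q_q^j\big)\le j\Delta_+.\tag{6}$$

**Lemma 1 (initialization).** With probability at least $1-\zeta/2$, the state space has dimension $S$ and has coordinates with the following properties. The parameters $\theta^*=(\pi,e,W)$ satisfy
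$$\varepsilon:=|\hat\theta-\theta^*|\le\kappa^{C_1}\sqrt{\Delta_+},$$
and every $v$ satisfies
$$|v|\le\|v\|_{(k)},\qquad \Lambda|v|\pi\pm v\in K.\tag{7}$$

*Proof.* Let $\Phi v=\int\phi\,Q_v\,d\nu^k$. Let $\Gamma=\mathbb E[q\eta^\top]$, where $\eta$ reads the last $k$ observations of $\mathcal H$.

The stacked statistic $(\phi\eta^\top,(\omega_j\phi^+\eta^\top)_j,\phi,\eta)$ has norm at most $2M$. If the observations after $\mathcal H$ were drawn from $Q_q$, its mean would be
$$\big(\Phi\Gamma,\ (\Phi W_j\Gamma)_j,\ \Phi\pi,\ \Gamma^\top e\big).$$
By (6) and Pinsker's inequality, its true mean is within $2M\sqrt{2(k+1)\Delta_+}$ of this vector. By the bounded differences inequality, with probability at least $1-\zeta/2$ its sample mean is within $2M(1+\sqrt{2\log(2/\zeta)})/\sqrt n$ of its true mean.

Let $\xi$ be the sum of these two bounds. Since $L=O(\kappa^6)$, we have $\xi\le\kappa^{C_2}\sqrt{\Delta_+}\le\sigma/4$. Hence $\hat\Sigma$ and $\Sigma=U^\top\Phi\Gamma V$ both have smallest singular value at least $\sigma/2$.

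It follows that the dimension is $S$ and that $U^\top\Phi$ is invertible. Choose coordinates in which $U^\top\Phi=I$. Then $\Sigma=\Gamma V$, and
$$\pi=U^\top\Phi\pi,\qquad e^\top=e^\top\Gamma V\Sigma^{-1},\qquad W_j=U^\top\Phi W_j\Gamma V\Sigma^{-1}.$$
Compare this with (1). Since $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le4\xi/\sigma^2$, we get $\varepsilon=O(M\xi/\sigma^2)$.

The first part of (7) follows from $v=U^\top\Phi v$ and $|\phi|\le1$. For the second, write $v=\Gamma a$ with $a=V\Sigma^{-1}v$. Then $|a|\le\Lambda|v|$, so
$$\Lambda|v|\pi\pm v=\mathbb E\big[q\,(\Lambda|v|\pm a\cdot\eta)\big]\in K.\qquad\square$$

We work on this event from now on. By (3), we may assume that
$$\Delta_+\le\tfrac14,\qquad \sqrt D\,\varepsilon\le\rho/4,\qquad \tau:=3(\varepsilon/\rho)^3\le\gamma\Delta_+.\tag{8}$$
The last inequality is where the second-order expansion is needed: $\tau$ has order $\Delta_+^{3/2}$.

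**Lemma 2 (a pointwise majorant).** The density $r$ is well defined and positive, and every coordinate of $\psi$ is bounded by $3$. Moreover, some $w^\circ\in\mathcal W$ satisfies, everywhere on $\mathcal O^L$,
$$u_L\ge\beta,\qquad r\,u_L\ge\frac{Q_\pi}{1+2\tau+1/N}.$$

*Proof.* Write $A\preceq A'$ if $(A'-A)K\subseteq K$. Say that $A'$ *dominates* $A$ if $-A'\preceq A\preceq A'$. We use the same terms for vectors, ordered by $K$, and for covectors, ordered by their values on $K$. Domination is preserved by sums. It is also preserved by products, because
$$A_1'A_2'\pm A_1A_2=\tfrac12\big[(A_1'+A_1)(A_2'\pm A_2)+(A_1'-A_1)(A_2'\mp A_2)\big].$$

Put $R=\pi e^\top$. By (7), any matrix $E$ is dominated by $\Lambda\|E\|R$, any vector $v$ by $\Lambda|v|\pi$, and any covector $f^\top$ by $|f|e^\top$. So a parameter increment $z$ changes the factors of $F_\theta$ by terms dominated by $yR$, $y\pi$ and $ye^\top$, where $y=\Lambda M|z|$. Define the nondecreasing family
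$$\Pi_y(x)=(1+y)^2\,e^\top(B_{x_L}+yR)\cdots(B_{x_1}+yR)\,\pi .$$

*The reference density.* Let $s=\Lambda M\varepsilon$, so that $s\le\delta/4$. Then $(1-s)^2R\preceq\hat q\hat e^\top\preceq(1+s)^2R$, which gives
$$B_o+\delta R\preceq\tilde B_o\preceq B_o+3\delta R.$$
Thus $r$ is well defined and positive. For nonzero $v\in K$,
$$\frac{\int\hat e^\top\tilde B_ov\,d\nu}{\hat e^\top v}\le\frac{(1+s)(1+3\delta)}{1-s}\le\exp(4\delta).$$
Multiplying the conditionals of $r$ yields
$$r(x)\ge\exp(-4\delta L)\,\frac{\hat e^\top\tilde B_x\hat q}{\hat e^\top\hat q}\ge\exp(-4\delta(L+1))\,\Pi_\delta(x)\ge\tfrac13\Pi_\delta(x).$$

*The expansion.* Write $F_{\hat\theta+z}=\sum_jT_j(z)$, with $T_j$ homogeneous of degree $j$ in $z$. Expand the $L+2$ factors and dominate each term. For $|z|\le\rho$, this gives
$$\sum_j|T_j(z)|\le\Pi_{s+\delta/2}\le3r.\tag{9}$$
The terms with $j\le2$ bound the coordinates of $\psi$, since the entries of a symmetric matrix are bounded by the supremum of its absolute quadratic form on the unit sphere.

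Now take $z=\theta^*-\hat\theta$. By (9) and homogeneity,
$$|Q_\pi-T_0-T_1(z)-T_2(z)|\le\tau r.$$
Consider the weights $w=(\tau+1/N,\ 1,\ z/\rho,\ zz^\top/\rho^2)$. By (8), $\|w\|_1\le2$. They satisfy
$$\frac{Q_\pi}r+\frac1N\le w\cdot\psi\le\frac{Q_\pi}r+2\tau+\frac1N.$$
So $\mathbb E_r[w\cdot\psi]$ lies between $1$ and $1+2\tau+1/N\le2$. Dividing $w$ by this number gives $w^\circ$. $\square$

**Lemma 3 (the fit).** With probability at least $1-\zeta/2$ over the second sample,
$$\Xi:=\mathrm{KL}(P^L\|\bar G_{\hat w})-\mathrm{KL}(P^L\|Q_\pi^L)\le2\gamma L\Delta_++\frac{C_3D^2\log^3(N/\zeta)}{\gamma n}.$$

*Proof.* For $w\in\mathcal W$, put $b_t=\max(u_t,\beta)$ and $Z_t=\mathbb E_r[b_{t+1}\mid x_{1:t}]=u_t+a_t$. Then $b_0=1$ and $b_t\le Z_t\le b_t(1+a_t/\beta)$. Since
$$\frac{G_w}r=b_L\prod_{t<L}\frac{b_t}{Z_t},$$
we have $G_w\le6r$ and $-\log(G_w/r)\le J_w$.

At $w^\circ$ every $a_t$ vanishes. There the last inequality is an equality, and $G^\circ:=G_{w^\circ}=ru_L$. Let $g_w=\log(G^\circ/\bar G_w)$. By the choice of $\hat w$, the sample mean of $g_{\hat w}$ is at most $3/N$.

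Write $\mathcal K_w=\mathrm{KL}(P^L\|\bar G_w)$ and $\mathcal K^\circ=\mathrm{KL}(P^L\|G^\circ)$. Then $\mathbb Eg_w=\mathcal K_w-\mathcal K^\circ$ and $|g_w|\le A:=\log(12N)$. Apply the inequality
$$\min(A,|y|)\le3A\,|\exp(y/2)-1|$$
to $y=\log(G^\circ/p)$ and to $y=\log(\bar G_w/p)$. Squared Hellinger distance is at most KL, so
$$\mathbb Eg_w^2\le18A^2(\mathcal K_w+\mathcal K^\circ).$$

The map $w\mapsto g_w(x)$ is $12LN$-Lipschitz in $\ell_1$. Hence $\mathcal W$ has a net of log-cardinality $O(D^2\log N)$ that approximates every $g_w$ uniformly within $1/N$. Bernstein's inequality on this net, followed by the arithmetic–geometric mean inequality, gives with the stated probability
$$\mathcal K_{\hat w}-\mathcal K^\circ\le\frac\gamma4(\mathcal K_{\hat w}+\mathcal K^\circ)+E,\qquad E=O\Big(\frac{D^2\log^3(N/\zeta)}{\gamma n}\Big).$$
Thus $\mathcal K_{\hat w}\le(1+\gamma)\mathcal K^\circ+2E$. Lemma 2 gives $\mathcal K^\circ\le\mathrm{KL}(P^L\|Q_\pi^L)+2\tau+1/N$. The claim follows from (6), (8) and $L\ge4$. $\square$

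Lemma 3 compares the learner with the model restarted at $\pi$. It remains to compare that with the model's running filter. Put
$$X_t=\frac{Q_q(x_{1:t})}{Q_\pi(x_{1:t})}.$$
For fixed $q$, this is a martingale under $Q_\pi$. Since $|q|\le e^\top q=1$, (7) gives $0\le X_t\le\Lambda$.

**Lemma 4 (forgetting under the model).** For every fixed $q$,
$$\mathbb E_{Q_\pi}|X_L-X_{L_0}|\le\Lambda\exp\Big(-\frac{L_0}{32\Lambda^2k}\Big).$$

*Proof.* Write $\mathbb E_t$ for conditional expectation under $Q_\pi$ given $x_{1:t}$. Define
$$d_t=\mathbb E_t|X_L-X_t|,\qquad \Psi_t=\min_{0\le c\le\Lambda}\Big(\sqrt{\mathbb E_t(X_L-c)_+}+\sqrt{\mathbb E_t(c-X_L)_+}\Big).$$
Taking $c=X_t$ shows that $\Psi_t^2\le2d_t$. Since $d_t\le2\mathbb E_t|X_L-c|$ for every $c$, we also have $d_t\le2\Psi_t^2$. Taking $c=0$ shows that $\Psi_0\le1$.

By (7), $\|v\|_{(j)}\le\Lambda\|v\|_{(k)}$ for all $v$ and $j$. Apply this to $v=B_{x_{1:t}}(q-X_t\pi)$, where $t+k\le L$. It gives
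$$\mathbb E_t|X_{t+k}-X_t|\ge d_t/\Lambda.$$

Fix the minimizing $c$ at time $t$. Let $a,b$ be the two conditional expectations in $\Psi_t$, and let $a',b'$ be their values at time $t+k$ for the same $c$. Since $X_t=c+a-b$ and $X_{t+k}=c+a'-b'$,
$$\mathbb E_t|a'-a|+\mathbb E_t|b'-b|\ge\frac{\Psi_t^2}{2\Lambda}.$$
Because $\mathbb E_ta'=a$, the Cauchy–Schwarz inequality gives
$$\sqrt a-\mathbb E_t\sqrt{a'}=\frac{\mathbb E_t(\sqrt{a'}-\sqrt a)^2}{2\sqrt a}\ge\frac{(\mathbb E_t|a'-a|)^2}{8a^{3/2}}.$$
The same holds for $b$. If $a$ or $b$ is zero, it stays zero and its term is omitted. Add the two bounds and apply Cauchy–Schwarz again:
$$\Psi_t-\mathbb E_t\Psi_{t+k}\ge\frac{(\Psi_t^2/(2\Lambda))^2}{8(a^{3/2}+b^{3/2})}\ge\frac{\Psi_t}{32\Lambda^2}.$$
Iterate this $L_0/k$ times. Finally, $d_t\le\min(\Lambda,2\Psi_t^2)\le\sqrt{2\Lambda}\,\Psi_t\le\Lambda\Psi_t$. $\square$

**Lemma 5 (forgetting under the data).**
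$$\mathbb E_P\log\frac{X_L}{X_{L_0}}\le2\gamma L\Delta_++\frac2N.$$

*Proof.* Conditionally on $\mathcal H$, we use the variational inequality
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q_q)+\log\mathbb E_{Q_q}\exp f,$$
and then average using (6). Put $Y=X_L/(X_{L_0}+1/N)$, so that
$$\log\frac{X_L}{X_{L_0}}=\log Y+\log\Big(1+\frac1{NX_{L_0}}\Big).$$

The second term depends only on the first $L_0$ observations, and $\mathbb E_{Q_q}[1/X_{L_0}]\le1$. Its expectation under $P$ is therefore at most $L_0\Delta_++1/N\le\gamma L\Delta_++1/N$.

For the first term, put $\lambda=1/\gamma$. We have $Y\le\Lambda N$ and $(Y-1)_+\le N|X_L-X_{L_0}|$. Since $Q_q\le\Lambda Q_\pi$,
$$\mathbb E_{Q_q}Y^\lambda-1\le\lambda(\Lambda N)^\lambda\,\mathbb E_{Q_\pi}|X_L-X_{L_0}|\le\frac\lambda N,$$
by Lemma 4 and the choice of $L_0$. Taking $f=\lambda\log Y$ gives $\mathbb E_P\log Y\le\gamma L\Delta_++1/N$. $\square$

**Completion of the proof.** Let $\mathcal L$ be the expected log-loss of $\hat G$ at a time $t\ge L$. By stationarity it does not depend on $t$, and $\mathcal E_t(\hat G)=\mathcal L-h_t\le\mathcal L-h_\infty$.

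Write $y=x_{1:L_0}$. Jensen's inequality and nonnegativity of KL give
$$(L-L_0)\mathcal L\le\mathbb E\log\frac{\bar G_{\hat w}(y)}{\bar G_{\hat w}(x)}\le\mathbb E\log\frac{p(y)}{\bar G_{\hat w}(x)}=\Xi+\mathbb E\log\frac{p(y)}{Q_\pi(x)}.$$
Decompose the last logarithm as
$$\log\frac{p(y\mid\mathcal H)}{p(x\mid\mathcal H)}+\log\frac{p(x\mid\mathcal H)}{Q_q(x)}+\log\frac{X_L}{X_{L_0}}+\Big[\log\frac{p(y)}{Q_\pi(y)}-\log\frac{p(y\mid\mathcal H)}{Q_q(y)}\Big].$$
By (5), the first term has expectation at most $(L-L_0)(h_\infty+1/N)$. By (6), the second has expectation at most $L\Delta_+$, and the bracket has nonpositive expectation. Lemma 5 bounds the third.

Combine these bounds with Lemma 3, using $L_0\le\gamma L$ and $nL\ge N/4$:
$$\mathcal L-h_\infty\le\frac{1+4\gamma}{1-\gamma}\Delta_++O\Big(\frac{D^2\log^3(N/\zeta)}{\gamma N}\Big).$$
For $\gamma\le1/2$ the leading factor is at most $1+10\gamma$. This proves (4).

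The objective (2) is convex and $O(LN)$-Lipschitz in $\ell_1$, and its domain is a section of an $\ell_1$ ball in dimension at most $2D^2$. The projected subgradient method reaches accuracy $1/N$ in polynomially many steps. By (3), $D,L\le N$, which gives the running time. $\square$

## 9 Proof of Theorem 2

**Two nearby HMMs.** In this section $\delta$ is a small noise level. Let $s_1$ be a fair bit. Let $b_t,\xi_t\sim\mathrm{Bernoulli}(1/4)$ and $f_t\sim\mathrm{Bernoulli}(\delta)$, all independent. Define $P_\delta$ by
$$s_{t+1}=s_t\oplus b_t,\qquad o_t=(y_t,a_t)=(s_t\oplus\xi_t,\ b_t\oplus f_t).$$
This is a stationary rank-2 model. It arises from $P_0$ by flipping each $a$-bit independently with probability $\delta$.

The joint probability matrix of $(y_2,y_1)$ has singular values $1/2$ and $1/16$. It is obtained from $H$ by two marginalization maps of norm $\sqrt2$. Hence $\sigma_2(H)\ge1/32$.

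**Matching the windows.** For a word $c$ of length $2\ell-1$, let $\bar c$ be $c$ with its middle $a$-bit flipped. Let $v_c$ be the resulting change in the vector of counts of words of length $\ell$.

Let $\mu_\delta$ be the law of $\ell$ consecutive observations under $P_\delta$. Apply the flips from left to right on a long trajectory and take expected counts per unit length. This gives
$$\mu_\delta-\mu_0=\sum_c\alpha_cv_c,\qquad \alpha_c\ge0,\qquad \sum_c\alpha_c=\delta.$$
Fix a word $c_0$, and obtain $\alpha'$ from $\alpha$ by subtracting $\delta/2$ at $c_0$. Then
$$\mu_\delta-\mu_0=\sum_c\alpha'_c(v_c+v_{c_0}),\qquad\sum_c|\alpha'_c|\le2\delta.$$

Cut a trajectory of $P_0$ into blocks of length $B=4\ell-2$, with a uniform random phase. Given the hidden state at the start of a block, every word has probability at least $16^{-B}$. In each of these conditional laws, move signed mass $B\alpha'_c$ from the word $cc_0$ to the word $\bar c\bar c_0$. All these words are distinct, so this is valid for small $\delta$. Call the resulting stationary process $P'$.

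Each replacement preserves the parity of the $a$-bits, and hence the hidden states at block boundaries. It changes the counts by exactly $v_c+v_{c_0}$, whatever the neighbouring blocks are. Thus $P'$ has window law $\mu_\delta$, and in particular the same $H$ as $P_\delta$.

The $\chi^2$ divergence per block is at most $8B^216^B\delta^2$. Choose $\delta$ to make this equal to $\Delta_0$. The chain rule, data processing and convexity give
$$\mathrm{KL}(P'^{\,t}\|P_0^t)\le(t+2)\Delta_0.\tag{10}$$
So $P_\delta$ and $P'$ satisfy the first two claims.

**No predictor suits both.** Let $T=3\lfloor1/\delta\rfloor$, and let $\Delta_0\to0$ with $\ell$ fixed. The observable bits
$$z_t=y_t\oplus a_1\oplus\dots\oplus a_{t-1}=s_1\oplus f_1\oplus\dots\oplus f_{t-1}\oplus\xi_t$$
are noisy readings of a bit that changes only at flips. Let $E$ be the event that their majorities on the first and last thirds of $(T,2T]$ differ.

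We have $P_0(E)=o(1)$. Given any $o_{1:T}$, the probability of $E$ under $P_\delta$ is at least $e^{-3}-o(1)$. To see this, consider the event that $(T,2T]$ contains exactly one flip and that it lies in the middle third.

Suppose that $G$ has average excess loss at most $c\delta$ on $(T,2T]$ under both processes. By the chain rule and Pinsker's inequality, $G(E\mid o_{1:T})$ is then within $\sqrt{2c}$ of the true conditional probability, in mean, under each. Put $g=\mathbb E_{P_0}G(E\mid o_{1:T})$.

By (10), the laws $P'^{\,2T}$ and $P_0^{2T}$ are within total variation $o(1)$. Hence $g\le\sqrt{2c}+o(1)$. On the other hand, $P_\delta^T\ge(1-\delta)^TP_0^T$, so
$$g\ge e^{-3}-e^3\sqrt{2c}-o(1).$$
These bounds contradict each other for a small absolute constant $c$. Since $c\delta\ge C^{-\ell}\sqrt{\Delta_0}$, the third claim follows. $\square$

## 10 Proof of Proposition 3

**(a)** For two independent windows,
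$$H^*H=\mathbb E\big[\langle\phi,\phi'\rangle\,\eta\otimes\eta'\big].$$
Replacing $\phi$ by random features changes this operator, in norm, by at most the mean absolute kernel error. That error has second moment at most $v$. So it exceeds $3\sigma_0^2/8$ with probability at most $64v/(9\sigma_0^4)$.

The same argument applies to $HH^*$ when $\eta$ is replaced. Outside both exceptional events, Weyl's inequality gives $\sigma_S(H)^2\ge\sigma_0^2/4$.

**(b)** Let $R=\log N+C'$ and $J=\lceil2e^2\sqrt{d_0}R\rceil$, where $C'$ depends on $d_0$, $A$ and the bandwidth. The first frequencies of the blocks are independent Gaussians. With probability at least $1-\zeta$, a number $O(J^{2d_0}\log(J/\zeta))$ of them contains a $(2J^2)^{-1}$-net of the unit ball.

Let $\mu$ be a complex measure on the cube, of total variation one, that annihilates all the features. Its Fourier transform $\hat\mu$ vanishes on the net. The Taylor polynomial $F$ of $\hat\mu$ of degree $J$ satisfies
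$$|\hat\mu(w)-F(w)|\le\frac{(\sqrt{d_0}|w|)^{J+1}}{(J+1)!}.$$
On the unit ball, $F$ is Lipschitz with constant $J^2\sup|F|$ (Kellogg, 1928). So its supremum there is at most twice its maximum on the net. By Chebyshev's growth bound, its supremum on $|w|\le R$ is at most $(2R)^J$ times larger. Therefore
$$|\hat\mu(w)|\le\frac{3(2\sqrt{d_0}R)^{J+1}}{(J+1)!}\le3e^{-R}\qquad(|w|\le R).$$

A function $f$ of kernel norm at most $A$ has the form $f(o)=\mathbb E[a(w)e^{iw\cdot o}]$, where $w$ is Gaussian and $\mathbb E|a|^2\le A^2$. The bound on $\hat\mu$ and the Gaussian tail give $|\int f\,d\mu|=O(Ae^{-R})$.

Take $C'$ large and put $\epsilon=1/(4N)$. By the Hahn–Banach theorem, and after taking real parts, the feature span contains uniform $\epsilon$-approximations $\tilde f$ of $f$ and $\tilde1$ of the constant $1$. Then
$$f\le\tilde f+2\epsilon\tilde1\le f+4\epsilon.$$
Replace each emission density by the normalization of this majorant. The result is a rank-$S$ model whose likelihood on $T$ observations is at least $(1+1/N)^{-T}$ times the original. Hence $\Delta\le\Delta_*+1/N$. $\square$
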